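\documentclass{amsproc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Eigenvalue Ratios on Time Scales]{A Sharp Lower Bound for Ratios of
Dirichlet Eigenvalues on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the Dirichlet eigenvalues of $y^{\Delta^2}+\lambda y^\sigma=0$
satisfy $\lambda_{2n+1}>\gamma\lambda_n$ on every compact time scale with at
least $2n+1$ eigenvalues, where $\gamma\approx1.772$ is defined by two explicit
equations. No larger constant is valid for all $n$, and for each $n$ the ratio
$\lambda_{2n}/\lambda_n$ can be arbitrarily close to $1$.
\end{abstract}

\maketitle


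\section{Introduction}

Hilger's calculus on time scales \cite{Hilger,BP} treats differential equations,
difference equations and their hybrids in one language. Its variational theory
was started by Bohner \cite{Bohner}. Ferreira and Torres \cite{FT} added a
multiplier rule for isoperimetric problems and applied it to the minimization of
$\int_a^b(y^\Delta)^2\Delta t$ subject to $\int_a^b(y^\sigma)^2\Delta t=1$, with
zero boundary values. The multipliers are then the eigenvalues
$\lambda_1<\lambda_2<\cdots$ of
\begin{equation}
\label{SL}
y^{\Delta^2}(t)+\lambda y^\sigma(t)=0,\qquad y(a)=y(b)=0,
\end{equation}
a problem studied earlier by Agarwal, Bohner and Wong \cite{ABW}. (Both papers
also allow a potential.) The only datum in \eqref{SL} is the time scale. We ask
how close together its choice can bring the eigenvalues.

The literature on time scales contains Rayleigh principles \cite{ABW,HZ},
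comparisons between boundary conditions \cite{ZS}, and estimates for the growth
of $\lambda_n$ on a fixed time scale \cite{ADP}. There are also lower bounds for
the first eigenvalue, for instance through Lyapunov's inequality \cite{BCR}; see
\cite{BCC} for a recent one concerning the nabla-delta operator. We know of no
lower bound for eigenvalue ratios that holds on all time scales.

Ratios have been studied for vibrating strings, and dynamic equations can be read
as equations with measure coefficients \cite{ET}. In this reading \eqref{SL} is a
homogeneous string in which the mass of each gap has been moved to the right end
of the gap. The classical lower bounds for ratios assume that the density lies
between two positive constants \cite{Keller,MW}, or that it has a prescribed
shape, such as concavity \cite{CLS,Hedhly}. These hypotheses fail as soon as
there is one gap. Some hypothesis is needed, since every finite increasing
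sequence of positive numbers is the spectrum of a string of beads \cite{GK}.

For integers $m\geq n\geq1$, put
\[
\Gamma(m,n)=\inf_{\mathbb{T}}\frac{\lambda_m(\mathbb{T})}{\lambda_n(\mathbb{T})},
\]
where $\mathbb{T}$ runs over the compact time scales with at least $m$
eigenvalues. Our aim is to show that $\Gamma$ jumps when $m/n$ crosses $2$, and
to find the exact height of the jump:
\[
\Gamma(m,n)=1\ \text{ if } m\leq2n,\qquad
\Gamma(m,n)\geq\gamma\ \text{ if } m>2n,\qquad
\lim_{m/n\downarrow2}\Gamma(m,n)=\gamma.
\]
Here $\gamma\approx1.772$ is the constant of Definition~\ref{def:gamma}. The two
standard time scales do not suggest this value. The best bound for
$\lambda_{2n+1}/\lambda_n$ that is independent of $n$ is $4$ on a real interval
and $2$ on intervals of $\mathbb{Z}$.

Two ideas in the proofs are borrowed. Estimating ratios through a Pr\"ufer angle
scaled by $\sqrt\lambda$ follows Ashbaugh and Benguria \cite{AB}. The nearly
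extremal time scales are chains of slowly changing cells, modelled on the
adiabatic pump of Thouless \cite{Thouless}.

Section~\ref{sec:prel} introduces the Pr\"ufer angle and the constant $\gamma$.
In Section~\ref{sec:main} we prove the lower bound (Theorem~\ref{T1}) and show
that its index and its constant are optimal (Theorems~\ref{T2} and~\ref{T3}). We
then determine $\sqrt{\Gamma(m,n)}$ for all $m\geq n$ up to a bounded error
(Theorem~\ref{T4}).


\section{The Pr\"ufer angle on time scales and preliminaries}
\label{sec:prel}

We use the notation of \cite{BP}: $\sigma$ is the forward jump,
$\mu(t)=\sigma(t)-t$, $y^\sigma=y\circ\sigma$, and $y^\Delta$ is the delta
derivative. All our time scales $\mathbb{T}$ are compact subsets of $\mathbb{R}$,
with $a=\min\mathbb{T}<b=\max\mathbb{T}$. A \emph{gap} is an interval
$(t,\sigma(t))$ with $\mu(t)>0$. We call $\mathbb{T}$ \emph{elementary} if it is a
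finite union of points and closed intervals. Such a time scale is described by
listing its gaps and intervals from left to right, and two of them are
\emph{concatenated} by joining the lists.

We understand \eqref{SL} in the integrated form in which the multiplier rule of
\cite{FT} produces it, that is, as the system
\begin{equation}
\label{sys}
y^\Delta=v,\qquad v^\Delta=-\lambda y^\sigma\qquad\text{on }\mathbb{T}^\kappa,
\end{equation}
with $y(a)=y(b)=0$. Integration by parts shows that the eigenvalues are positive,
so we write $\lambda=k^2$. Across a gap, respectively an interval, of length $h$,
the vector $(ky,v)^T$ is multiplied by $M(kh)$, respectively $O(kh)$, where
\[
M(h)=\begin{pmatrix}1&0\\-h&1\end{pmatrix}\begin{pmatrix}1&h\\0&1\end{pmatrix},
\qquad
O(h)=\begin{pmatrix}\cos h&\sin h\\-\sin h&\cos h\end{pmatrix}.
\]
Since $\det M=1$, the system is regressive, and its initial value problems are
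uniquely solvable in both directions \cite[Chapter~5]{BP}.

\begin{example}
Let $\mathbb{T}$ have four points, with gaps $1$, $\ell$, $1/\ell$. The solution
with $y(a)=0$, $v(a)=1$ has $y(b)=(1-\lambda)(1+\ell+\ell^{-1}-\ell\lambda)$.
Thus $\lambda_1=1$ and $\lambda_2=1+\ell^{-1}+\ell^{-2}$, and the two eigenvalues
merge as $\ell\to\infty$.
\end{example}

We say that a positive multiple of $(\sin\theta,\cos\theta)^T$ has \emph{angle}
$\theta$. Let $A_h,B_h:\mathbb{R}\to\mathbb{R}$ be the time-$h$ maps of the
equations $\dot\theta=\cos^2\theta$ and $\dot\theta=\sin^2\theta$. Thus $A_h$
fixes $\pi/2+\pi\mathbb{Z}$ and adds $h$ to the tangent, while $B_h$ fixes
$\pi\mathbb{Z}$ and subtracts $h$ from the cotangent. On angles, $O(h)$ acts by
adding $h$, and $M(h)$ acts by
\[
G_h=B_h\circ A_h.
\]
The number $G_h(\theta)$ is continuous and strictly increasing in both $\theta$
and $h\geq0$. Moreover $G_0(\theta)=\theta$ and
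$G_h(\theta+\pi)=G_h(\theta)+\pi$.

\begin{lemma}
\label{lem:G}
Let $h>0$ and $\theta'=G_h(\theta)$.
\begin{enumerate}
\item[(i)] If $j$ is an odd integer, then $G_h(j\pi/2-\theta')=j\pi/2-\theta$.
\item[(ii)] If $\theta\leq\pi/2$, then $\theta'\leq\pi/2+\arctan h<\pi$. If
$|\theta|<\pi/2$ and $r=\tan\theta+h>0$, then $\theta'=\pi/2+\arctan(h-1/r)$.
\item[(iii)] If $0\leq\theta\leq\pi/2$, then $\theta'\geq\min\{\theta+h,\pi/2\}$.
If $\pi/2\leq\theta$ and $\theta'\leq\pi$, then $\theta'\leq\theta+h$.
\item[(iv)] In all cases $\theta'-\theta\geq h/(1+h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The reflection $\theta\mapsto j\pi/2-\theta$ conjugates $A_h$ to $B_h^{-1}$ and
$B_h$ to $A_h^{-1}$, which gives (i). Item (ii) follows from the description of
$A_h$ and $B_h$. Put $\bar\theta=A_h(\theta)$. Then
\[
\theta'-\theta-h=\int_0^h\bigl(\cos^2A_x(\theta)-\cos^2\bar\theta\bigr)\,dx
+\int_0^h\bigl(\sin^2B_x(\bar\theta)-\sin^2\bar\theta\bigr)\,dx,
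\]
where $\theta\leq A_x(\theta)\leq\bar\theta\leq B_x(\bar\theta)\leq\theta'$. Both
integrands are nonnegative if $[\theta,\theta']\subseteq[0,\pi/2]$, and
nonpositive if $[\theta,\theta']\subseteq[\pi/2,\pi]$. This proves (iii). As
$\cos^2$ and $\sin^2$ are $1$-Lipschitz, the right-hand side is at least
$-h(\theta'-\theta)$, which gives (iv).
\end{proof}

Let $(y,v)$ solve \eqref{sys} with $\lambda=k^2$, $y(a)=0$ and $v(a)=1$. The
\emph{Pr\"ufer angle} $\Phi_{\mathbb{T}}(k)$ is the angle of the nonzero vector
$(ky(b),v(b))^T$, chosen continuously in $k\geq0$ with $\Phi_{\mathbb{T}}(0)=0$.
For elementary $\mathbb{T}$ we have $\Phi_{\mathbb{T}}(k)=F^k_{\mathbb{T}}(0)$,
where $F^k_{\mathbb{T}}$ applies in turn $G_{kh}$ for each gap of length $h$ and
$\theta\mapsto\theta+kh$ for each interval of length $h$.

\begin{lemma}
\label{lem:approx}
For every $\mathbb{T}$ there are finite time scales $\mathbb{T}_j$ such that
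$\Phi_{\mathbb{T}_j}\to\Phi_{\mathbb{T}}$ locally uniformly. The function
$\Phi_{\mathbb{T}}$ is strictly increasing, and $k^2=\lambda_n(\mathbb{T})$ if
and only if $\Phi_{\mathbb{T}}(k)=n\pi$.
\end{lemma}

\begin{proof}
For real $x\in[a,b]$ put $\lceil x\rceil=\min\{t\in\mathbb{T}:t\geq x\}$.
Integrating \eqref{sys} we get, for $t\in\mathbb{T}$,
\[
v(t)=1-k^2\int_a^ty(\lceil x\rceil)\,dx,\qquad
y(t)=t-a-k^2\int_a^t(t-\lceil x\rceil)\,y(\lceil x\rceil)\,dx.
\]
By iteration, $y(b)$ is a power series in $-k^2$ with $i$th coefficient
\[
\int_{[a,b]^i}(b-\lceil x_1\rceil)_+(\lceil x_1\rceil-\lceil x_2\rceil)_+
\cdots(\lceil x_i\rceil-a)_+\,dx_1\cdots dx_i.
\]
The integrand vanishes unless $x_1>\cdots>x_i$, so this coefficient is at most
$(b-a)^{2i+1}/i!$. The series for $v(b)$ is obtained by omitting the first factor.

Let $\mathbb{T}_j$ consist of the points
$\max\{t\in\mathbb{T}:t\leq a+i(b-a)/j\}$, $0\leq i\leq j$. Passing from
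$\mathbb{T}$ to $\mathbb{T}_j$ changes $\lceil x\rceil$ by at most $(b-a)/j$.
Hence $y(b)$, $v(b)$ and the angle converge locally uniformly in $k$.

Each $\Phi_{\mathbb{T}_j}$ is increasing, so $\Phi_{\mathbb{T}}$ is
nondecreasing. It is also real analytic with $\Phi_{\mathbb{T}}'(0)=b-a$, and
therefore strictly increasing. Finally, $k^2>0$ is an eigenvalue exactly when
$\Phi_{\mathbb{T}}(k)\in\pi\mathbb{Z}$.
\end{proof}

We turn to the constant. From $M(h)(-1,1)^T=(h-1,1+h-h^2)^T$ we obtain
\begin{equation}
\label{phi}
G_h\Bigl(-\frac\pi4\Bigr)=\frac\pi4-\phi(h),\qquad
\phi(h)=\arctan\frac{2-h^2}{h(2-h)},\qquad0<h<2.
\end{equation}

\begin{lemma}
\label{lem:const}
The system
\begin{equation}
\label{const}
c\,\phi(\tau)-\phi(c\tau)=\frac\pi2,\qquad\phi'(\tau)=\phi'(c\tau)
\end{equation}
has exactly one solution with $1.33<c<4/3$ and $1.30<\tau<1.31$.
\end{lemma}

\begin{proof}
Put
\[
f(h)=-\phi'(h)=\frac{1+(h-1)^2}{h^4-2h^3+2}>0.
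\]
On $[1,3/2]$ the numerator increases and the denominator decreases, so $f$
increases. On $[1.7,2)$ the logarithmic derivative of the numerator is at most
$1$, and that of the denominator is at least $h^2(2h-3)>1$, so $f$ decreases.

Consider $H(c,h)=c\phi(h)-\phi(ch)-\pi/2$ on $[1.33,4/3]\times[1.30,1.31]$. We
have $H_c=\phi(h)+hf(ch)>0$, and $H_h=c\,(f(ch)-f(h))$ is strictly decreasing in
$h$. To four decimals,
\begin{align*}
f(1.30)&=2.3588, & f(1.30\cdot4/3)&=2.5157, & H(1.33,1.31)&=-0.0043,\\
f(1.31)&=2.4422, & f(1.31\cdot1.33)&=2.4347, & H(4/3,1.31)&=0.0072.
\end{align*}
Hence $H_h(c,1.30)>0>H_h(c,1.31)$ for every $c$ in the range, and $H(c,\cdot)$
has exactly one critical point, an interior maximum. The maximal value is
continuous and strictly increasing in $c$. It is positive for $c=4/3$. For
$c=1.33$ it is, by concavity, at most $H(1.33,1.31)+0.01\,|H_h(1.33,1.31)|<0$.
So it vanishes for exactly one $c$.
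\end{proof}

\begin{definition}
\label{def:gamma}
From now on $(c,\tau)$ is the solution given by Lemma~\ref{lem:const}, and
$\gamma=c^2$.
\end{definition}

Numerically, $c\approx1.3312$, $\tau\approx1.309$ and $\gamma\approx1.772$. The
proofs use only the bounds of Lemma~\ref{lem:const}. We also fix
\begin{gather*}
s=\phi(\tau),\qquad r_0=\tau-1,\qquad R_0=c\tau-1,\qquad
\theta_*=\frac\pi4\Bigl(1-\frac1c\Bigr),\qquad u_*=\tan\theta_*,\\
p=c\,\frac{1+R_0^2}{1+r_0^2},\qquad\omega=\sqrt{\frac pc-1},\qquad
\alpha=1-\frac cp=\frac{c\,\omega^2}p,\qquad
\beta=\frac{cR_0^2}p=\alpha+r_0^2.
\end{gather*}
Those bounds give
\begin{equation}
\label{bounds}
\begin{gathered}
0.3<s<1/3,\qquad0.3<r_0<0.31,\qquad0.729<R_0<0.747,\qquad0<u_*<1/5,\\
0.39<\omega^2<0.43,\quad1.84<p<1.91,\quad0.28<\alpha<0.31,\quad0.37<\beta<0.40.
\end{gathered}
\end{equation}
By \eqref{phi} and the first equation in \eqref{const},
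\begin{equation}
\label{orbit}
G_\tau(-\pi/4)=\pi/4-s,\qquad G_{c\tau}(-\pi/4)=3\pi/4-cs.
\end{equation}
For $W\geq0$ let
\[
\vartheta(W)=\theta_*+\frac1c\arctan W\in[\theta_*,\pi/2-\theta_*).
\]
Our last preliminary is an elementary inequality. It becomes an equality at
$(h,R)=(\tau,R_0)$, and it is here that the second equation in \eqref{const} is
needed.

\begin{lemma}
\label{lem:key}
If $h\geq1/2$, $R>0$ and $W=ch-1/R\geq0$, then
\begin{equation}
\label{key}
L:=\frac{R+1}p-1+\alpha h\geq\frac1{h+\cot\vartheta(W)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $ch\geq1/R$, we have $pL\geq R+\omega^2/R+1-p\geq2\omega+1-p>0$. If
$h\geq3$, then $pL\geq2p-3c+1\geq p/3$, so $L\geq1/h$ and \eqref{key} holds.
Assume that $h\leq3$, and put $d=h-\tau\in[-0.81,1.7]$ and $\xi=R-R_0$. Then
$L=r_0+\alpha d+\xi/p$.

First we show that $g(W)=1/(\tau+\cot\vartheta(W))$ is concave on $[0,\infty)$.
With $\zeta=\arctan W$ and $\zeta_1=\vartheta(W)-\arctan\tau$, we have
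\[
g'(W)=\frac1{c(1+\tau^2)}\Bigl(\frac{\cos\zeta}{\cos\zeta_1}\Bigr)^2,\qquad
\frac{d}{d\zeta}\log\frac{\cos\zeta}{\cos\zeta_1}=\frac{\tan\zeta_1}c-\tan\zeta.
\]
The last expression is negative, because $\zeta\geq0$ and $-\pi/2<\zeta_1<\zeta$.

Next we compute the tangent to $g$ at $W_0=c\tau-1/R_0$. By \eqref{orbit} and
Lemma~\ref{lem:G}(ii), $\arctan W_0=\pi/4-cs>0$. Hence
$\vartheta(W_0)=\pi/4-s=G_\tau(-\pi/4)$, an angle with cotangent
$z_0=1/r_0-\tau$. Therefore $g(W_0)=r_0$. Differentiating the identity
$\pi/4-\phi(x)=\pi/2+\arctan(x-1/(x-1))$, $1<x<2$, we may write the second
equation in \eqref{const} as
\[
\frac{1+r_0^{-2}}{1+z_0^2}=\frac{1+R_0^{-2}}{1+W_0^2}.
\]
It follows that $g'(W_0)=r_0^2(1+z_0^2)/(c(1+W_0^2))=R_0^2/p$, and so
\[
g(W)\leq\bar g:=r_0+\frac{R_0^2}p(W-W_0)=r_0+\beta d+\frac{R_0\xi}{pR}.
\]

Inequality \eqref{key} is equivalent to $L\geq g(W)(1-dL)$. This is clear if
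$dL\geq1$. Otherwise it is enough to show that $L-\bar g+dL\bar g\geq0$. Put
\[
X=r_0+\alpha d,\quad Y=r_0+\beta d,\quad E=r_0(\alpha+\beta)+\alpha\beta d,\quad
Q=pE-R_0r_0^2.
\]
Then $Y-X=r_0^2d$, $XY-r_0^2=dE$ and $L-\bar g=\xi^2/(pR)-r_0^2d$. Using
$R=R_0+\xi$, we find
\[
pR\,(L-\bar g+dL\bar g)
=\Bigl(1+dY+\frac{dR_0}p\Bigr)\xi^2+d\bigl(pdE+R_0(X+Y)\bigr)\xi+pR_0d^2E.
\]
For $d=0$ this is $\xi^2$. In general, the discriminant of this polynomial in
$\xi$ is
\[
d^2\Bigl(\bigl(pdE-R_0(Y-X)\bigr)^2+4R_0^2r_0^2-4pR_0E\Bigr)=d^2Q\,(d^2Q-4R_0).
\]
By \eqref{bounds} and the range of $d$ we have $0.09<E<0.44$, whence $Q>0$ and
$d^2Q<2.5<4R_0$. Thus for $d\neq0$ the polynomial has negative discriminant and
positive constant term, and it is positive for all $\xi$.
\end{proof}


\section{Main results}
\label{sec:main}

In \S\ref{sub:lower} we compare the Pr\"ufer angles at the frequencies $k$ and
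$ck$ and deduce the lower bound. The time scales that show its optimality are
built in \S\ref{sub:opt}. Large values of $m/n$ are treated in \S\ref{sub:far}.


\subsection{A universal lower bound}
\label{sub:lower}

We look for a function $\Psi$ such that the relation $\theta\geq\Psi(\Theta)$
between the two angles survives a gap of any length. Define
\[
\psi(U)=\begin{cases}
\dfrac{pU}{1-(p-1)U}&\text{if }U\leq-1,\\[2ex]
\dfrac{U+1}p-1&\text{if }-1\leq U\leq\omega,\\[2ex]
\min\Bigl\{u_*,\ \dfrac{2\omega+1-\omega^2/U}p-1\Bigr\}&\text{if }U\geq\omega.
\end{cases}
\]
Since $\omega+1<p$, this function is continuous and nondecreasing, and it is
negative for $U\leq\omega$. Since $1/2<\omega<3/4$, we have
$p(1+u_*)<\frac85(1+\omega^2)<1+2\omega$, so $\psi(+\infty)=u_*$. Three more
properties can be read off the formulas:
\begin{enumerate}
\item[(a)] $\psi$ is $1/p$-Lipschitz; in particular $\psi(U)\geq(U+1)/p-1$ for
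all $U\leq\omega$;
\item[(b)] $\psi(1/U)=1/\psi(U)$ for $U<0$;
\item[(c)] $Z\mapsto\psi(1/Z)$, with value $u_*$ at $Z=0$, is
$\omega^2/p$-Lipschitz on $[0,\infty)$.
\end{enumerate}
Now set
\[
\Psi(\Theta)=\begin{cases}
\arctan\psi(\tan\Theta)&\text{if }-\pi/2<\Theta<\pi/2,\\
\theta_*+(\Theta-\pi/2)/c&\text{if }\pi/2\leq\Theta\leq\pi,\\
\pi/2-\Psi(3\pi/2-\Theta)&\text{if }\pi<\Theta\leq3\pi/2,
\end{cases}
\]
and extend $\Psi$ to $\mathbb{R}$ by $\Psi(\Theta+2\pi)=\Psi(\Theta)+\pi$. By (b)
and the definition of $\theta_*$,
\begin{equation}
\label{sym}
\Psi(3\pi/2-\Theta)=\pi/2-\Psi(\Theta)\quad\text{for all }\Theta\in\mathbb{R}.
\end{equation}
Note also that $\Psi(0)<0<\Psi(\pi)$.

\begin{lemma}
\label{lem:barrier}
For all $h>0$ and $\Theta\in\mathbb{R}$ we have
$\Psi(G_{ch}(\Theta))\leq G_h(\Psi(\Theta))$.
\end{lemma}

\begin{proof}
Write $\Theta'=G_{ch}(\Theta)$, $\theta=\Psi(\Theta)$ and $\theta'=G_h(\theta)$.
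We must show that $\Psi(\Theta')\leq\theta'$. By periodicity we may take
$-\pi/2<\Theta\leq3\pi/2$. By \eqref{sym} and Lemma~\ref{lem:G}(i), the assertion
for the pair $(\Theta,\Theta')$ is equivalent to the assertion for
$(3\pi/2-\Theta',3\pi/2-\Theta)$. By Lemma~\ref{lem:G}(ii), the first pair lies in
$(-\pi/2,\pi)$ if $\Theta\leq\pi/2$, and the second does if $\Theta>\pi/2$. We may
therefore assume that
\[
-\pi/2<\Theta<\Theta'<\pi.
\]

If $\Theta\geq\pi/2$, the two parts of Lemma~\ref{lem:G}(iii) give
\[
\Psi(\Theta')=\theta+(\Theta'-\Theta)/c\leq\min\{\theta+h,\pi/2\}\leq\theta'.
\]
So let $\Theta<\pi/2$, and put $U=\tan\Theta$, $R=U+ch$ and $r=\psi(U)+h$. Then
$\Theta'=B_{ch}(\arctan R)$ and $\theta'=B_h(\arctan r)\geq\arctan r$. By (a),
\begin{equation}
\label{half}
r\geq\psi(R)+\alpha h.
\end{equation}
When $R>0$ we write $W=ch-1/R$, so that $\Theta'=\pi/2+\arctan W$. There are four
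cases.

\emph{Case 1: $R\leq0$.} If $R=0$, then $\Theta'=0$ and \eqref{half} suffices. If
$R<0$, then $\Theta'\in(-\pi/2,0)$ and $\cot\Theta'=1/R-ch$. By (b) and (a),
\[
\cot\Psi(\Theta')=\psi(1/R-ch)\geq1/\psi(R)-h=\cot B_h(\arctan\psi(R)).
\]
Both angles lie in $(-\pi/2,0)$, where the cotangent decreases. Hence
$\Psi(\Theta')\leq B_h(\arctan\psi(R))\leq\theta'$.

\emph{Case 2: $R>0$ and $W\leq0$.} Now $\cot\Theta'=1/R-ch\geq0$. By (c) and
\eqref{half},
\[
\tan\Psi(\Theta')\leq\psi(R)+\omega^2ch/p=\psi(R)+\alpha h\leq r,
\]
so $\Psi(\Theta')\leq\arctan r\leq\theta'$.

\emph{Case 3: $R>0$, $W>0$ and $U\leq\omega$.} Here $\Psi(\Theta')=\vartheta(W)$.
From $ch(U+ch)>1$ and $U<2/3$ we get $ch>2/3$, and so $h>1/2$. By (a) and
Lemma~\ref{lem:key},
\[
r\geq\frac{R-ch+1}p-1+h=L\geq\frac1{h+\cot\vartheta(W)}>0.
\]
Thus $h-1/r\geq-\cot\vartheta(W)$, and Lemma~\ref{lem:G}(ii) gives
$\theta'\geq\vartheta(W)$.

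\emph{Case 4: $R>0$, $W>0$ and $U>\omega$.} Again $\Psi(\Theta')=\vartheta(W)$.
Let $\delta=u_*-\psi(U)\geq0$. By (c),
\[
c\delta\leq\frac{\omega^2}{(1+\omega^2)U}\leq\frac12.
\]
We claim that $\arctan W\leq c(h-\delta)$. If $\omega^2ch\leq U$, then
$R\leq(1+\omega^{-2})U$, so $1/R\geq c\delta$ and even $W\leq c(h-\delta)$.
Otherwise $ch>1/\omega>3/2$, and $\arctan W<\arctan(ch)<ch-1/2$, because
$\arctan(3/2)<1$. This proves the claim. In particular $h_1=h-\delta$ is positive,
and $r=u_*+h_1$. By Lemma~\ref{lem:G}(iii),
\[
\theta'=B_h(A_{h_1}(\theta_*))\geq G_{h_1}(\theta_*)
\geq\min\{\theta_*+h_1,\pi/2\}\geq\vartheta(W).\qedhere
\]
\end{proof}

\begin{theorem}
\label{T1}
Let $n\geq1$, and let $\mathbb{T}$ be a compact time scale on which \eqref{SL} has
at least $2n+1$ eigenvalues. Then
\[
\lambda_{2n+1}(\mathbb{T})>\gamma\,\lambda_n(\mathbb{T}).
\]
In particular, $\Gamma(m,n)\geq\gamma$ whenever $m>2n$.
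\end{theorem}

\begin{proof}
We claim that
\begin{equation}
\label{compare}
\Phi_{\mathbb{T}}(k)\geq\Psi(\Phi_{\mathbb{T}}(ck))\quad\text{for all }k>0.
\end{equation}
Suppose first that $\mathbb{T}$ is finite. The relation $\theta\geq\Psi(\Theta)$
holds for $\theta=\Theta=0$. A gap of length $h$ replaces $(\theta,\Theta)$ by
$(G_{kh}(\theta),G_{ckh}(\Theta))$, and this preserves the relation by
Lemma~\ref{lem:barrier} and the monotonicity of $G_{kh}$. So \eqref{compare} holds
for finite time scales. Since $\Psi$ is continuous, Lemma~\ref{lem:approx} extends
it to all $\mathbb{T}$.

For $k=\sqrt{\lambda_{2n+1}}/c$ we obtain
$\Phi_{\mathbb{T}}(k)\geq\Psi((2n+1)\pi)=n\pi+\Psi(\pi)>n\pi$. Hence
$\lambda_n<k^2=\lambda_{2n+1}/\gamma$.
\end{proof}

\begin{remark}
Consider the equation $y^{\Delta^2}+qy^\sigma+\lambda y^\sigma=0$ of
\cite{ABW,FT}, with $q$ continuous, and denote its Dirichlet eigenvalues by
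$\lambda_j(q)$. The min-max principle gives
$\lambda_j(q)+\min q\leq\lambda_j(0)\leq\lambda_j(q)+\max q$. Under the hypothesis
of Theorem~\ref{T1} we therefore have
\[
\lambda_{2n+1}(q)+\max q>\gamma\,\bigl(\lambda_n(q)+\min q\bigr).
\]
\end{remark}


\subsection{Optimality of the index and of the constant}
\label{sub:opt}

Fix two frequencies $0<k_-<k_+$.

\begin{definition}
An elementary time scale $\mathbb{T}$ is of \emph{type} $(m,n)$, where
$m\geq n\geq1$, if $\Phi_{\mathbb{T}}(k_+)\geq m\pi$ and
$\Phi_{\mathbb{T}}(k_-)\leq n\pi$.
\end{definition}

By Lemma~\ref{lem:approx}, such a time scale has at least $m$ eigenvalues and
satisfies $\lambda_m/\lambda_n\leq(k_+/k_-)^2$. The maps $F^k_{\mathbb{T}}$ are
increasing and commute with translation by $\pi$, so types add under
concatenation.

\begin{lemma}
\label{lem:close}
Let $\mathbb{T}$ be elementary, with $\Phi_{\mathbb{T}}(k_+)>(m-\frac32)\pi$ and
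$\Phi_{\mathbb{T}}(k_-)<(n-\frac12)\pi$. Then two gaps can be appended to
$\mathbb{T}$ so that the result is of type $(m,n)$.
\end{lemma}

\begin{proof}
There are $\theta_\pm\in(-\pi/2,\pi/2)$ with
$\Phi_{\mathbb{T}}(k_+)\geq(m-1)\pi+\theta_+$ and
$\Phi_{\mathbb{T}}(k_-)\leq(n-1)\pi+\theta_-$. Append gaps of lengths $\ell$ and
$1/(k_-k_+\ell)$, with $\ell$ large. By Lemma~\ref{lem:G}(ii), the first gap takes
$\theta_\pm$, at frequency $k_\pm$, to an angle in $(\pi/2,\pi)$ with tangent
$-1/(k_\pm\ell)+O(\ell^{-3})$. The map $A$ of the second gap changes this tangent
to
\[
\frac1\ell\Bigl(\frac1{k_\mp}-\frac1{k_\pm}\Bigr)+O(\ell^{-3}),
\]
which is positive for the upper sign and negative for the lower one. Since the
map $B$ fixes $\pi$, the two gaps take $\theta_+$ above $\pi$ and leave $\theta_-$
below $\pi$.
\end{proof}

\begin{theorem}
\label{T2}
If $n\leq m\leq2n$, then $\Gamma(m,n)=1$.
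\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:close} to an interval of length $h$, where
$k_-h<\pi/2<k_+h$. This gives a time scale of type $(2,1)$, and $n$ copies of it
form one of type $(2n,n)$. Now let $k_+/k_-\to1$.
\end{proof}

To reach $m>2n$ we use a family of cells. For $x\geq\tau$ define
$\hat x\in(3/5,\tau]$ by
\[
(x-3/5)(\hat x-3/5)=(\tau-3/5)^2.
\]
Let $\mathbb{S}_x$ consist of a gap of length $\hat x$, an interval of length
$2s$ and a gap of length $x$, in this order. We write $F_x^k$ for
$F^k_{\mathbb{S}_x}$.

\begin{lemma}
\label{lem:cells}
There are continuous functions $\theta,\Theta:[\tau,\infty)\to\mathbb{R}$ with
\[
F_x^1(\theta(x))=\theta(x)+\pi,\qquad F_x^c(\Theta(x))=\Theta(x)+2\pi,
\]
such that $\theta(\tau)=\Theta(\tau)=-\pi/4$ and $\Theta(x)<0<\theta(x)$ for all
large $x$.
\end{lemma}

\begin{proof}
The map $F_x^k$ is the action on angles of $P_x^k=M(kx)O(2ks)M(k\hat x)$, a
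matrix of determinant $1$. We start at $x=\hat x=\tau$. By \eqref{orbit} and
Lemma~\ref{lem:G}(i), $G_\tau(\pi/4+s)=3\pi/4$ and $G_{c\tau}(3\pi/4+cs)=7\pi/4$.
Hence
\begin{equation}
\label{cycle}
F_\tau^1(-\pi/4)=-\pi/4+\pi,\qquad F_\tau^c(-\pi/4)=-\pi/4+2\pi.
\end{equation}
So $(-1,1)^T$ is an eigenvector of $P_\tau^1$ with a negative eigenvalue, and of
$P_\tau^c$ with a positive one. The exchange of the two coordinates conjugates
each $M(h)$ and $O(h)$, hence also $P^k_\tau$, to its inverse, and it changes only
the sign of this eigenvector. The eigenvalues are therefore $-1$ and $1$, and the
traces are $-2$ and $2$.

Next we follow the traces. Put $T=k\tau$, $\eta=3k/5$, $\nu=\tan2ks$ and
$w=k(x+\hat x-2\tau)\geq0$. The sum and the product of $kx$ and $k\hat x$ are
$\Sigma=2T+w$ and $\Pi=T^2+\eta w$. Multiplying the matrices, we find
\[
\operatorname{tr}P_x^k=\cos(2ks)\,\bigl(2-\Sigma^2+\Pi^2+\nu\Sigma(\Pi-2)\bigr).
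\]
For $k\in\{1,c\}$ we have $0<2ks<\pi/2$, and
\[
\frac{\operatorname{tr}P_x^k-\operatorname{tr}P_\tau^k}{\cos2ks}
=\bigl(2\eta T^2-4T+\nu(T^2+2\eta T-2)\bigr)w+(\eta^2+\nu\eta-1)w^2.
\]
If $k=1$, then $\eta=0.6$, $0<\nu<1$ and $1.30<T<1.31$, so both coefficients are
negative. If $k=c$, then $\eta>0.79$, $1.72<T<1.75$, and $\nu>1$ because
$2cs>0.79>\pi/4$, so both are positive. Thus
$\operatorname{tr}P_x^1\leq-2$ and $\operatorname{tr}P_x^c\geq2$ for all
$x\geq\tau$.

It follows that both matrices always have a real eigenvector. In other words, for
$k\in\{1,c\}$ the range of $F_x^k-\mathrm{id}$ contains a multiple of $\pi$. This
range is a closed interval of length less than $\pi$ and moves continuously with
$x$, so the multiple does not depend on $x$. By \eqref{cycle} it is $\pi$ for
$k=1$ and $2\pi$ for $k=c$.

We now check that
\begin{equation}
\label{exclude}
F_x^1(\pi/2)>3\pi/2,\qquad F_x^c(\pi/2)<2\pi.
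\end{equation}
At frequency $1$, the first gap and the interval take $\pi/2$ to
\[
\pi/2+\arctan\hat x+2s>\pi/2+\pi/6+0.6>\pi-\arctan(1/2).
\]
Since $x(x-1/2)>1$, Lemma~\ref{lem:G}(ii) shows that the last gap takes this angle
beyond $3\pi/2$. At frequency $c$, the angle is less than $\pi$ after the first
gap, less than $3\pi/2$ after the interval, and less than $2\pi$ after the last
gap. This proves \eqref{exclude}.

By \eqref{exclude}, $(1,0)^T$ is not an eigenvector of $P=P_x^k$ for
$k\in\{1,c\}$, that is, $P_{21}\neq0$. The eigenvectors are thus the multiples of
$(u,1)^T$ with
\[
P_{21}u^2+(P_{22}-P_{11})u-P_{12}=0.
\]
This equation has discriminant $(\operatorname{tr}P)^2-4\geq0$. Its larger root is
continuous in $x$, and at $x=\tau$ it is the double root $-1$. Let $\theta(x)$ and
$\Theta(x)$ be the arctangents of the larger roots for $k=1$ and $k=c$.

The second inequality in \eqref{exclude} forces $\Theta(x)<0$. As $x\to\infty$,
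\[
G_{\hat x}(0)+2s\to\arctan(15/16)+2s<\pi/2,
\]
so $F_x^1(0)<\pi$ for large $x$. By the first inequality in \eqref{exclude},
$F_x^1-\mathrm{id}$ then takes the value $\pi$ in $(0,\pi/2)$, and so
$\theta(x)>0$.
\end{proof}

\begin{theorem}
\label{T3}
For every $\varepsilon>0$ there is a $\delta>0$ such that
\[
\gamma\leq\Gamma(m,n)<\gamma+\varepsilon\quad\text{whenever }2n<m\leq(2+\delta)n.
\]
In particular, $\gamma$ is the largest constant, independent of $n$ and
$\mathbb{T}$, for which Theorem~\ref{T1} holds.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{T1}. Choose $k_-<1$ and $k_+>c$ with
$(k_+/k_-)^2<\gamma+\varepsilon$, and choose $x_0>\tau$ with
$\Theta(x_0)<0<\theta(x_0)$. Since $F_x^k$ is strictly increasing in $k$,
Lemma~\ref{lem:cells} gives
\[
F_x^{k_-}(\theta(x))<\theta(x)+\pi,\qquad F_x^{k_+}(\Theta(x))>\Theta(x)+2\pi.
\]
On the compact interval $[\tau,x_0]$ these inequalities hold with a uniform
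margin, and $\theta$ and $\Theta$ are uniformly continuous. So there are points
$x_0>x_1>\cdots>x_N=\tau$ such that, for $0\leq j<N$,
\[
F_{x_j}^{k_-}(\theta(x_j))<\theta(x_{j+1})+\pi,\qquad
F_{x_j}^{k_+}(\Theta(x_j))>\Theta(x_{j+1})+2\pi.
\]
Let $\mathbb{S}$ be the concatenation of
$\mathbb{S}_{x_0},\ldots,\mathbb{S}_{x_{N-1}}$. By induction, the Pr\"ufer angle
after $j$ cells is less than $\theta(x_j)+j\pi$ at frequency $k_-$, and greater
than $\Theta(x_j)+2j\pi$ at frequency $k_+$. For $j=N$ this reads
\begin{equation}
\label{middle}
\Phi_{\mathbb{S}}(k_-)<N\pi-\pi/4,\qquad\Phi_{\mathbb{S}}(k_+)>2N\pi-\pi/4.
\end{equation}

Let $\mathbb{T}$ be $\mathbb{S}$ followed by its mirror image $\mathbb{S}'$.
Lemma~\ref{lem:G}(i) is also true for translations, so for every integer $i$
\[
F^k_{\mathbb{S}'}\bigl(i\pi-\pi/2-\Phi_{\mathbb{S}}(k)\bigr)=i\pi-\pi/2.
\]
By \eqref{middle}, the argument on the left is greater than
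$\Phi_{\mathbb{S}}(k)$ for $(k,i)=(k_-,2N)$, and less than $\Phi_{\mathbb{S}}(k)$
for $(k,i)=(k_+,4N)$. Hence
\[
\Phi_{\mathbb{T}}(k_-)<2N\pi-\pi/2,\qquad\Phi_{\mathbb{T}}(k_+)>4N\pi-\pi/2,
\]
and Lemma~\ref{lem:close} yields a time scale of type $(4N+1,2N)$.

Finally, let $\delta=1/(2N)$ and suppose that $j=m-2n$ satisfies
$1\leq j\leq\delta n$. Concatenate $j$ copies of this time scale with $n-2Nj$
copies of the one of type $(2,1)$ from the proof of Theorem~\ref{T2}. The result
is of type $(m,n)$, so $\Gamma(m,n)<\gamma+\varepsilon$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:approx}, $\Gamma(m,n)$ does not change if only finite time
scales are admitted. Theorems~\ref{T1}, \ref{T2} and~\ref{T3} are therefore sharp
statements about difference equations on nonuniform grids as well.
\end{remark}


\subsection{Distant eigenvalues}
\label{sub:far}

Uniform grids are not optimal when $m/n$ is near $2$. They are asymptotically
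optimal as $m/n\to\infty$.

\begin{theorem}
\label{T4}
For all $m\geq n\geq1$,
\[
\frac{2m}{\pi n}-3\leq\sqrt{\Gamma(m,n)}\leq\frac{2m}{\pi n}+2.
\]
\end{theorem}

\begin{proof}
On $\{0,1,\ldots,m+1\}$ we have $\sqrt{\lambda_j}=2\sin(j\pi/(2m+2))$ for
$1\leq j\leq m$. With $x=n\pi/(2m+2)<\pi/2$ this gives
$\sqrt{\Gamma(m,n)}\leq1/\sin x\leq1/x+1$, and the upper bound follows.

For the lower bound let
\[
\chi(\Theta)=\int_0^\Theta\frac{dx}{\max\{\cos^2x,\sin^2x\}},
\]
so that $\chi(j\pi/2)=2j$ for every integer $j$. Each of $A_h$ and $B_h$ increases
$\chi$ by at most $h$. Also, $G_h$ increases $\chi$ by at most $6$, because it
maps $(-\pi/2,\pi/2]$ into $(-\pi/2,\pi)$. Let $k,K>0$. At frequency $K$, a gap of
length $h$ thus increases $\chi$ by at most
\[
\min\{2Kh,6\}\leq\Bigl(\frac{2K}k+6\Bigr)\frac{kh}{1+kh}.
\]
At frequency $k$ the same gap increases the angle by at least $kh/(1+kh)$, by
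Lemma~\ref{lem:G}(iv). Summing over the gaps, we get
\[
\chi(\Phi_{\mathbb{T}}(K))\leq(2K/k+6)\,\Phi_{\mathbb{T}}(k)
\]
for finite $\mathbb{T}$, and then for all $\mathbb{T}$ by Lemma~\ref{lem:approx}.
For $k=\sqrt{\lambda_n}$ and $K=\sqrt{\lambda_m}$ this reads
$4m\leq(2K/k+6)\,n\pi$, which is the lower bound.
\end{proof}


\bibliographystyle{amsalpha}

\begin{thebibliography}{99}

\bibitem{ABW}
R. P. Agarwal, M. Bohner\ and\ P. J. Y. Wong,
Sturm-Liouville eigenvalue problems on time scales,
Appl. Math. Comput. {\bf 99} (1999), no.~2-3, 153--166.

\bibitem{ADP}
P. Amster, P. De N\'apoli\ and\ J. P. Pinasco,
Eigenvalue distribution of second-order dynamic equations on time scales
considered as fractals,
J. Math. Anal. Appl. {\bf 343} (2008), 573--584.

\bibitem{AB}
M. S. Ashbaugh\ and\ R. D. Benguria,
Optimal bounds for ratios of eigenvalues of one-dimensional Schr\"odinger
operators with Dirichlet boundary conditions and positive potentials,
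Comm. Math. Phys. {\bf 124} (1989), 403--415.

\bibitem{BCC}
S. Bandyopadhyay, F. A. \c{C}etinkaya\ and\ T. Cuchta,
Nonlinear elliptic Dirichlet boundary value problems on time scales,
preprint (2026), arXiv:2602.10335.

\bibitem{Bohner}
M. Bohner,
Calculus of variations on time scales,
Dynam. Systems Appl. {\bf 13} (2004), no.~3-4, 339--349.

\bibitem{BCR}
M. Bohner, S. Clark\ and\ J. Ridenhour,
Lyapunov inequalities for time scales,
J. Inequal. Appl. {\bf 7} (2002), no.~1, 61--77.

\bibitem{BP}
M. Bohner\ and\ A. Peterson,
{\it Dynamic equations on time scales},
Birkh\"auser Boston, Boston, MA, 2001.

\bibitem{CLS}
C.-C. Chen, C. K. Law\ and\ F. Y. Sing,
Optimal lower estimates for eigenvalue ratios of Schr\"odinger operators and
vibrating strings,
Taiwanese J. Math. {\bf 9} (2005), no.~2, 175--185.

\bibitem{ET}
J. Eckhardt\ and\ G. Teschl,
Sturm-Liouville operators on time scales,
J. Difference Equ. Appl. {\bf 18} (2012), 1875--1887.

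\bibitem{FT}
R. A. C. Ferreira\ and\ D. F. M. Torres,
Isoperimetric problems of the calculus of variations on time scales,
arXiv:0805.0278 (2008).

\bibitem{GK}
F. R. Gantmacher\ and\ M. G. Krein,
{\it Oscillation matrices and kernels and small vibrations of mechanical systems},
AMS Chelsea, Providence, RI, 2002.

\bibitem{Hedhly}
J. Hedhly,
Eigenvalue ratios for vibrating string equations with concave densities,
preprint (2021), arXiv:2111.07719.

\bibitem{Hilger}
S. Hilger,
Analysis on measure chains---a unified approach to continuous and discrete calculus,
Results Math. {\bf 18} (1990), no.~1-2, 18--56.

\bibitem{Keller}
J. B. Keller,
The minimum ratio of two eigenvalues,
SIAM J. Appl. Math. {\bf 31} (1976), 485--491.

\bibitem{MW}
T. J. Mahar\ and\ B. E. Willner,
An extremal eigenvalue problem,
Comm. Pure Appl. Math. {\bf 29} (1976), 517--529.

\bibitem{HZ}
R. \v{S}imon Hilscher\ and\ V. Zeidan,
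Rayleigh principle for time scale symplectic systems and applications,
Electron. J. Qual. Theory Differ. Equ. (2011), no.~83, 1--26.

\bibitem{Thouless}
D. J. Thouless,
Quantization of particle transport,
Phys. Rev. B {\bf 27} (1983), 6083--6087.

\bibitem{ZS}
C. Zhang\ and\ S. Sun,
Inequalities among eigenvalues of second-order symmetric equations on time scales,
Adv. Difference Equ. (2010), Article ID 317416.

\end{thebibliography}

\end{document}
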